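# The Price of Weighted Likelihood Ratio Rules in Constrained Binary Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal strategies for constrained binary decisions typically threshold a weighted sum of densities. Two widely used strategies, the cascade of separately thresholded detectors and the generalized likelihood ratio test, compare weighted maxima instead. We determine how much this costs when the weights are chosen to suit the problem, assuming only a common dominating measure. If one side of the decision is a single distribution, suitable weights at most double every error of any given strategy, however many distributions lie on the other side. The factor two is sharp. If the smaller side has $n$ distributions, the worst-case factor is $O(\log n)$ and $\Omega(\log n/\log\log n)$. For the number of independent observations needed to bring all errors down to $1/3$, the worst-case factor is $\Theta(\log\log n)$. For two countable families, a uniformly consistent test can exist although no choice of weights gives one.

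## 1 Introduction

In binary decision making (BDM), an observation is accepted or rejected subject to bounds on several kinds of error. Průša and Franc [14] treat out-of-distribution (OOD) detection, selective classification and their combination (SCOD) as instances of one such problem. Their optimal strategy thresholds a linear combination of two density ratios. Under a constraint qualification, the same form is optimal for any finite number of constraints, by the generalized Neyman–Pearson lemma [3]. See [15] for recent work on composite hypotheses.

The practical aim of [14] is to build a selector from existing detectors. Its authors point out that heuristic combinations such as [18] can lose against the linear rule [6, 10]. The linear rule, however, needs calibrated scores, whereas a detector often supplies only a ranking. The obvious alternative gives each detector its own threshold and rejects as soon as one of them objects. Knowing the optimal strategy does not tell us whether this alternative loses a little or a lot.

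Separate thresholds replace a sum of likelihoods by a maximum, so the question also concerns the generalized likelihood ratio test (GLRT) of Neyman and Pearson [11]. The unweighted GLRT can be worse than guessing [8] and can miss minimax rates [17]. Perlman and Wu [13] and Lehmann [8] called for a systematic study of its small-sample behavior. Existing optimality results concern asymptotics under structural assumptions [5, 19], or a different loss that also charges for misidentifying the parameter [9]. For arbitrary families, the only finite-sample guarantee known to us comes from bounding a maximum by a sum. It loses a factor equal to the total number of distributions.

In this paper, we show that suitable weights reduce this factor to the logarithm of the size of the *smaller* family. If that family is a single distribution, the factor is exactly two. We also construct problems that defeat every choice of weights, and thereby find the exact order of the loss in sample size.

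Section 2 describes the strategies covered. Section 3 states the results, and Section 4 applies them to specific tasks. The longer proofs are in Appendix A.

## 2 Examples of weighted likelihood ratio strategies

Let $\mathcal X$ be a $\sigma$-finite measure space. We are given non-negative integrable functions $p_j$, $j\in J$, describing what should be accepted, and $q_i$, $i\in I$, describing what should be rejected. We call the disjoint index sets $I$ and $J$ the two *sides*, and write $\Theta=I\cup J$. A strategy is a measurable function $c:\mathcal X\to[0,1]$. Its errors are

$$\alpha_i(c)=\int q_i\,c,\qquad \beta_j(c)=\int p_j\,(1-c).$$

When $J=\{0\}$, we write $p$ and $\beta$ for $p_0$ and $\beta_0$. We then put $g_i=q_i/p$ where $p>0$, and $g_i=0$ elsewhere.

Take weights $w_\theta\in[0,\infty]$, at most countably many of them non-zero. With the convention $\infty\cdot0=0$, set

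$$W(x)=\sup_{j\in J}w_jp_j(x),\qquad V(x)=\sup_{i\in I}w_iq_i(x).$$

A *weighted likelihood ratio (WLR) strategy* has the form

$$d(x)=\begin{cases}1&\text{if }W(x)>V(x),\\ \tau(x)&\text{if }W(x)=V(x),\\ 0&\text{if }W(x)<V(x).\end{cases}\tag{1}$$

On each of the sets $\{W=V=0\}$ and $\{W=V=\infty\}$, we require $\tau$ to be constantly $0$ or constantly $1$. Without this requirement, zero weights would represent every strategy. Elsewhere $\tau$ is an arbitrary measurable function with values in $[0,1]$.

### 2.1 SCOD with two thresholds

Let $p$ be the in-distribution density, $r\ge 0$ the conditional risk of a classifier, and $p_O$ the OOD density. Put $q_1=pr$ and $q_2=p_O$. Then $1-\beta$ is the true positive rate (TPR), $\alpha_2$ is the false positive rate (FPR), and $\alpha_1/(1-\beta)$ is the selective risk. The strategy of [14] thresholds $g_1+\mu g_2$. Up to ties, a WLR strategy accepts when both $g_1\le t_1$ and $g_2\le t_2$, where $t_i=w_0/w_i$.

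### 2.2 Cascades for many constraints

The extended problem in [14, Eq. (23)] has one function $p$ and many functions $q_i$. A WLR strategy runs one Neyman–Pearson test for each $q_i$ and accepts when all of them accept. This has the form of an intersection–union test [1], with jointly chosen levels. Only the ordering induced by each $g_i$ matters.

### 2.3 The generalized likelihood ratio test

If the two sides are composite hypotheses and the weights are constant on each side, (1) is the GLRT. General weights give penalized likelihood, with penalty $-\log w_\theta$. Zero weights give likelihood maximized over a sieve.

### 2.4 Summary

In each example, we ask for a WLR strategy whose errors are all within a common factor of those of a given strategy $c$. There is an elementary answer for finite $\Theta$. Rescale the functions so that the errors of $c$ are at most $1$, and use unit weights. Every error of (1) is then at most

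$$\int\min(V,W)\le\int Vc+\int W(1-c)\le|I|+|J|.\tag{2}$$

This bound says nothing when either side is infinite.

## 3 Main result

**Theorem 1.** *Let $|J|=1$, let $I$ be arbitrary, and let $a,b>1$.*

*(a) If $1/a+1/b\le1$, then for every strategy $c$ there is a deterministic WLR strategy $d$ with*

$$\alpha_i(d)\le a\,\alpha_i(c)\ \text{ for all }i\in I,\qquad \beta(d)\le b\,\beta(c).\tag{3}$$

*(b) If $1/a+1/b>1$, there are finitely many probability distributions on a finite set, and a strategy $c$, for which no WLR strategy satisfies (3).*

Thus the best common factor is $a=b=2$. Once both sides are composite, no constant suffices.

**Theorem 2.** *(a) Suppose $\min(|I|,|J|)\le n<\infty$, and put*

$$K_n=2+3\log_2(6n).$$

*Let a strategy $c$ satisfy $\alpha_i(c)\le\sigma_i$ and $\beta_j(c)\le\sigma_j$ for all $i,j$, where every $\sigma_\theta$ is positive. Then some deterministic WLR strategy $d$ satisfies*

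$$\alpha_i(d)\le K_n\sigma_i,\qquad\beta_j(d)\le K_n\sigma_j\qquad\text{for all }i,j.$$

*(b) For each $\eta\in(0,1)$ and all large $n$, there is a problem with at most $n$ probability distributions on each side such that some strategy has all errors at most $C_\eta\log\log n/\log n$, while every WLR strategy has an error of at least $1-\eta$.*

For probability densities, let $k^*$ be the least number of i.i.d. observations for which some strategy has all errors at most $1/3$. Let $k^{\rm WLR}$ be the corresponding number for WLR strategies applied to the product densities. The weights may depend on the number of observations.

**Theorem 3.** *There are absolute constants $C,C'>0$ such that the following hold for all large $n$.*

*(a) If $\min(|I|,|J|)\le n$, then $k^{\rm WLR}\le C\,k^*\log\log n$.*

*(b) Some problem with $|I|,|J|\le n$ has $k^*=1$ and $k^{\rm WLR}\ge C'\log\log n$.*

*(c) Some problem with countable $I$, $J$ and $\mathcal X$ has $k^*=1$ and $k^{\rm WLR}=\infty$.*

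In (c), majority voting makes all errors decay exponentially. Yet at every sample size, every penalized GLRT has an error above $1/3$.

Theorem 1(a) follows from a lemma about arbitrary scores.

**Lemma 1.** *Let $|J|=1$, let $a,b>1$ with $1/a+1/b\le1$, and let $s_i:\mathcal X\to[0,\infty)$, $i\in I$, be measurable. For every strategy $c$ there are thresholds $t_i\in[0,\infty]$, at most countably many of them finite, such that $A=\{x: s_i(x)\le t_i\text{ for all }i\}$ satisfies $\beta(\mathbf 1_A)\le b\,\beta(c)$ and*

$$\int_{A\cap\{s_i>t\}}p\ \le\ a\int_{\{s_i>t\}}p\,c\qquad\text{for all }i\in I,\ t\ge0.\tag{4}$$

*Proof.* Consider the finite signed measure $\nu(B)=\int_B(ac-1)p$, and let $A_0=\mathcal X$. Given $A_k$, put

$$\delta_k=\sup_{i\in I,\ t\in[0,\infty]}-\nu(A_k\cap\{s_i>t\})\ge0.$$

Choose $(i,t)$ attaining at least $\delta_k/2$, and set $A_{k+1}=A_k\cap\{s_i\le t\}$. The values $\nu(A_k)$ are bounded and increase by at least $\delta_k/2$, so $\delta_k\to0$.

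The set $A=\bigcap_kA_k$ has the required form. By continuity of $\nu$, we have $\nu(A\cap\{s_i>t\})\ge0$, which implies (4). We also have $\nu(\mathcal X\setminus A)\le0$, that is,

$$(a-1)\int_{\mathcal X\setminus A}p\le a\int_{\mathcal X\setminus A}p(1-c)\le a\,\beta(c).$$

Since $a/(a-1)\le b$, the lemma follows. $\square$

To obtain Theorem 1(a), take $s_i=g_i$ and let $d$ be the indicator of $A\cap\{p>0\}$. This is a WLR strategy with $w_0=1$ and $w_i=1/t_i$. Integrating (4) over $t\ge0$ gives $\alpha_i(d)\le a\,\alpha_i(c)$.

**Proof technique.** The local improvement in Lemma 1 is familiar from filtering in robust statistics [4] and from list updates in multi-group learning [7, 16]. Here it is applied to all level sets of all likelihood ratios.

With two composite sides, raising a weight on one side can force increases on the other. For Theorem 2(a), we introduce an energy that controls this feedback, and average its optimality conditions against $du/u^2$. That measure is suggested by the Gumbel-max identity [12], under which randomly weighted maximum likelihood samples from a posterior. Posterior sampling at most doubles the Bayes risk [2], but this controls only an average over the weights. Theorem 2(b) shows that every fixed choice can fail. Its proof builds a cycle of demands that forces a weight to exceed itself.

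**Extensions.** The weights depend on the problem and are constructed from a reference strategy. We do not claim that a conventional penalty attains the bounds. Theorems 1 and 3 are sharp, in the constant and in the order respectively. In Theorem 2, a factor $\log\log n$ between the two bounds remains open.

## 4 General tasks

**Problem 1: two reject constraints.** This is the problem of [14], with the objective counted as one of the $q_i$. Here the factor improves to $\sqrt2$.

**Proposition 1.** *Let $p$ be a probability density, $|I|=2$ and $a\in[1,2]$. Suppose $\alpha_i(c)\le\sigma_i$ with $\sigma_i>0$. Then some product $d=d_1d_2$ of randomized threshold tests on $g_1$ and $g_2$ satisfies $\alpha_i(d)\le a\sigma_i$ and $\beta(d)\le(2/a)\beta(c)$. The constant $2/a$ cannot be reduced, even over all WLR strategies.*

*Proof.* For $y_i\in[0,1]$, let $d_i$ reject the largest values of $g_i$ with total $p$-mass $y_i$, randomizing at its threshold $t_i$. Set $d_i=0$ where $p=0$. Since $g_i$ is $p$-integrable, $\alpha_i(d)$ is continuous in $(y_1,y_2)$.

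Apply Brouwer's theorem to the map $y_i\mapsto y_i+\alpha_i(d)-a\sigma_i$, clipped to $[0,1]$. At a fixed point $y_i<1$, because $y_i=1$ gives $\alpha_i(d)=0$. Hence $\alpha_i(d)\le a\sigma_i$, with equality if $y_i>0$.

Put $u=\int pd(1-c)$ and $v_i=\int pc(1-d_i)$. If $y_i=0$, then $v_i=0$. Otherwise $0<t_i<\infty$, and

$$a\Big(\int q_icd_i+t_iv_i\Big)\le a\sigma_i=\alpha_i(d)\le\int q_icd_i+t_iu.$$

In both cases $v_i\le u/a$. Since $u\le\beta(c)$ and $a\le2$,

$$\beta(d)\le\beta(c)-u+v_1+v_2\le(2/a)\beta(c).$$

For sharpness, take points $x_0,x_1,x_2$ with unnormalized $p$-masses $1,1/a,1/a$. Let $g_i$ equal $1$ at $x_i$, $1-\eta$ at $x_0$, and $0$ at the third point. If $c$ rejects only $x_0$, then $\beta(c)=1$ and $\alpha_i(c)=1/a$.

Any $d$ with $\alpha_i(d)\le1$ rejects mass at least $1/a-\eta$ within $\{x_0,x_i\}$. If $d(x_0)=1$, adding the two bounds gives $\beta(d)\ge2/a-2\eta$. If a WLR strategy has $d(x_0)<1$, it rejects $x_1$ or $x_2$ entirely, and so $\beta(d)\ge2/a-\eta$. Let $\eta\to0$. $\square$

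For example, suppose an optimal SCOD selector has TPR $95\%$, positive risk and positive FPR. Two separate thresholds then achieve TPR above $92.9\%$, at most $1.42$ times its FPR, and at most $1.45$ times its selective risk.

**Problem 2: uncalibrated detectors.** Let $|J|=1$, and suppose that only positive scores $s_i$ are available. Measure their quality by

$$\Delta_i=\inf_\varphi\int|q_i-\varphi(s_i)\,p|,$$

where $\varphi$ ranges over non-negative non-decreasing functions. The cascade of Lemma 1 satisfies

$$\alpha_i(\mathbf 1_A)\le a\,(\alpha_i(c)+\Delta_i),\qquad\beta(\mathbf 1_A)\le b\,\beta(c).$$

Indeed, (4) extends by limits to the sets $\{s_i\ge t\}$. Integrating over the level sets of $\varphi(s_i)$ gives $\int\varphi(s_i)p(\mathbf 1_A-ac)\le0$, and $|\mathbf 1_A-ac|\le a$. No calibration map has to be known, and each detector's imperfection enters only its own constraint.

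**Problem 3: a parametric hypothesis against an arbitrary one.** Consider probability densities. Suppose that for every $\rho\in(0,1)$, the family $\{p_j\}$ contains an $L^1$ $\rho$-net of size at most $(B/\rho)^D$, where $B\ge2$ and $D\ge1$. If some strategy on $k$ observations has all errors at most $\varepsilon\in(0,1)$, then some WLR strategy has all errors

$$O\big(\varepsilon D\log(Bk/\varepsilon)\big).$$

To see this, apply Theorem 2(a) to the product densities of an $(\varepsilon/k)$-net and of all the $q_i$. Passing from the net to the whole family adds at most $\varepsilon$ to each error. In particular, penalized likelihood attains the minimax error exponent, with no condition on the other hypothesis beyond domination.

## 5 Conclusion

Replacing an optimal weighted sum of likelihoods by a well-weighted maximum has a cost that can be bounded without regularity assumptions. With a single acceptance constraint, the cost is a factor two for any number of detectors, and $\sqrt2$ for two. With two composite sides, the smaller of size $n$, the worst-case cost in observations is $\Theta(\log\log n)$. With two infinite sides, it can be infinite.

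## A Appendix (proofs of the main theorems)

In lower bounds with finite $\mathcal X$ and $\Theta$, we may assume that all weights lie in $(0,\infty)$. Replace infinite weights by large finite ones and zero weights by small positive ones. In each case, use much larger values on the side that wins the corresponding tie. The decision then changes only where the previously winning side has no mass, so no error increases.

### A.1 Proof of Theorem 1(b)

We have $b<1+1/(a-1)$. Choose an integer $k$ so large that $\kappa=(k-1)/(a-1)$ satisfies $\kappa\ge1$ and $1+(\kappa-1)/k>b$. Then choose integers $N\ge k$ and $D$ with

$$(N-k+1)\Big(1+\frac{\kappa-1}{k}\Big)>bN,\qquad D>2bN.$$

Take $N$ *common* points, each of $p$-mass $1$. For every $k$-element set $S$ of common points and every $r\in\{1,\dots,D\}$, create an index $i=(S,r)$ and a *private* point $z_i$ of $p$-mass $\kappa$. Let $g_i$ equal $1$ at $z_i$, take distinct values in $(1-\frac1{2k},1)$ on $S$, and vanish elsewhere.

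Let $c$ reject exactly the common points. Then $\beta(c)=N$ and $\alpha_i(c)=\kappa$. Suppose that a WLR strategy has $\alpha_i(d)\le a\kappa=\kappa+k-1$ for all $i$.

First assume that $d=1$ on some $k$-element set $S$ of common points. For each of the $D$ indices $i=(S,r)$, we get $\kappa d(z_i)+k-\frac12\le\kappa+k-1$. Thus $\kappa(1-d(z_i))\ge\frac12$, and $\beta(d)\ge D/2>bN$.

Otherwise, $d<1$ at $M\ge N-k+1$ common points. At each of them, $w_ig_i\ge w_0$ for some $i$. Let $F$ be the number of indices satisfying this inequality at some common point, so that $F\ge M/k$. Each such index has $d(z_i)=0$, and attains equality at no more than one common point. Hence at least $M-F$ common points are rejected entirely, and

$$\beta(d)\ge F\kappa+M-F\ge M\Big(1+\frac{\kappa-1}{k}\Big)>bN.$$

Finally, divide all functions by $\int p$. Place the missing mass of each $q_i$ on one new point, where $p=c=0$. This gives probability distributions and preserves the argument. $\square$

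### A.2 Proof of Theorem 2(a)

By symmetry, assume $|J|=n$. Dividing each function by its $\sigma_\theta$ only rescales the weights, so assume

$$\int q_ic\le1,\qquad\int p_j(1-c)\le1.\tag{5}$$

Put $R=6n$ and $S=\max_jp_j$. For weights $w_j\in[1,R]$ and $w_i\in[0,R]$, define

$$E(w)=\int(2W-V)_+(1-c)+\int\big(\min(2V,RS)-W\big)_+\,c+\sum_{j\in J}w_j.\tag{6}$$

For $\theta\in\Theta$ and $u>0$, the *raise* $(\theta,u)$ replaces $w_\theta$ by $\max(w_\theta,\min(u,R))$.

**Claim 2.1.** *There are weights with $E(w)\le3n$ such that no raise decreases $E$.*

*Proof of the claim.* Start from $w_j=1$ and $w_i=0$, where $E\le3n$ by (5). At each step, perform a raise that attains at least half of the supremum of the possible decreases. Since $E\ge0$, these suprema tend to zero.

The weights increase to a limit with countable support, and $V$ and $W$ increase to the corresponding suprema. Both integrands in (6) are bounded by the integrable function $2RS$. By dominated convergence, $E$ converges to its value at the limit, and so does its value after any fixed raise. Hence no raise decreases $E$ at the limit. ∎

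Fix these weights, and let $d$ be the indicator of $\{W\ge V,\ W>0\}$. From $\sum_jw_j\le3n$, we obtain

$$S\le W\le RS/2,\qquad\int W(1-c)\le3n.\tag{7}$$

On $\{V\ge W\}$ we have $\min(2V,RS)\ge2W$. The second term of (6) therefore gives

$$\int_{\{V\ge W\}}Wc\le3n.\tag{8}$$

At a point where the function indexed by $\theta$ has value $f$, the raise $(\theta,u)$ changes the supremum $U$ of its side to $\max(U,\min(u,R)f)$. For a non-decreasing Lipschitz function $G$, Tonelli's theorem gives

$$\int_0^\infty\Big[G\big(\max(U,\min(u,R)f)\big)-G(U)\Big]\frac{du}{u^2}=f\int_{\{U<s<Rf\}}\frac{G'(s)}{s}\,ds.\tag{9}$$

Indeed, a level $s\in(U,Rf)$ is passed exactly when $u>s/f$, and $\int_{s/f}^\infty u^{-2}du=f/s$. If $f=0$ or $U=\infty$, both sides are zero.

**Claim 2.2.** *For every $i\in I$, $\alpha_i(d)\le2+2\log_2R$.*

*Proof of the claim.* A raise $(i,u)$ can only decrease the first term of (6) and increase the second. By Claim 2.1, the decrease is at most the increase. Integrate this inequality against $du/u^2$.

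For the first term, use (9) with $G(s)=-(2W-s)_+$, whose derivative is $1$ on $(0,2W)$. Where $d=1$ and $Rq_i\ge2W$, the range of integration contains $(W,2W)$. There, (9) is at least $q_i\ln2$.

For the second term, use $G(s)=(\min(2s,RS)-W)_+$. Its derivative is $2$ on $(W/2,RS/2)$ and zero elsewhere. As $W\ge S$, (9) is at most $2q_i\ln R$. With (5), we conclude that

$$\int_{\{d=1,\ Rq_i\ge2W\}}q_i(1-c)\le2\log_2R.$$

By (7), the integral of $q_i(1-c)$ over $\{Rq_i<2W\}$ is at most $(2/R)\,3n=1$. Adding $\int q_ic\le1$ proves the claim. ∎

**Claim 2.3.** *For every $j\in J$, $\beta_j(d)\le2+3\log_2R$.*

*Proof of the claim.* A raise $(j,u)$ increases $w_j$ by $\Delta(u)=(\min(u,R)-w_j)_+$, and increases $W$ by at most $\Delta(u)p_j$. By (5), the first and third terms of (6) together increase by at most $3\Delta(u)$. Moreover,

$$\int_0^\infty\Delta(u)\,\frac{du}{u^2}=\ln(R/w_j)\le\ln R.$$

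The second term can only decrease. Apply (9) with $G(s)=-(\min(2V,RS)-s)_+$. Where $V>W>0$ and $Rp_j\ge2W$, we have $G'=1$ on $(W,2W)$, so (9) is at least $p_j\ln2$. Since $p_j=0$ wherever $W=0$, Claim 2.1 yields

$$\int_{\{d=0,\ Rp_j\ge2W\}}p_jc\le3\log_2R.$$

By (8), the integral of $p_jc$ over $\{d=0,\ Rp_j<2W\}$ is at most $1$. Adding $\int p_j(1-c)\le1$ proves the claim. ∎

Claims 2.2 and 2.3 prove Theorem 2(a). $\square$

### A.3 A problem that defeats all weights

**Lemma 2.** *Let $\gamma\in(0,1/2)$ and $\Gamma\ge1$. There are probability distributions $f_\theta$, $\theta\in\Theta=I\cup J$, on a finite set, with $\log|\Theta|=O_\gamma(\Gamma\log(2\Gamma))$, that have the following property. For all weights in $(0,\infty)$, there is a $\theta$ such that, with $f_\theta$-probability at least $1-2\gamma$, the weighted maximum of the opposite side exceeds $\Gamma$ times that of the side of $\theta$.*

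*Proof.* Put $\ell=\lceil4\Gamma/\gamma^2\rceil$, and let $T$ be the least odd integer with $T\ge4\log_2\ell$. Let $\Theta$ be the nodes of a rooted tree of depth $T$ in which every internal node $\theta$ has the children $\theta z$, $z\in\{0,1\}^\ell$. Even depths form $J$, and odd depths form $I$. There are $N=2^{\ell T}$ leaves, and $|\Theta|\le2N$ has the stated size. Write $H=\sum_{m=1}^N1/m$.

The sample space is a disjoint union of blocks. Each internal node $\theta$ has a block $\mathcal X_\theta$, a copy of the binary strings of lengths $1,\dots,\ell$. One further block $\mathcal X_*$ consists of all vectors $(x_\lambda)$ indexed by the leaves, with entries in $\{1,\dots,N\}$.

Set $f_\theta=(1-\gamma)\,\mathrm{home}_\theta+\gamma\,\mathrm{away}_\theta$, where:

- $\mathrm{home}_{\theta z}$ is uniform on the $\ell$ prefixes of $z$ in $\mathcal X_\theta$;
- for an internal node $\theta$, $\mathrm{away}_\theta$ gives mass $2^{-h}/\ell$ to each string of length $h$ in $\mathcal X_\theta$;
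- $\mathrm{home}_{\rm root}$ is uniform on $\mathcal X_*$;
- for a leaf $\lambda$, $\mathrm{away}_\lambda$ has density $N/(Hx_\lambda)$ with respect to the uniform distribution on $\mathcal X_*$.

In every block, all home components belong to one side and all away components to the other. For $\mathcal X_*$, this holds because $T$ is odd.

Call a point *held* if $\Gamma$ times the weighted maximum of its block's home side is at least that of the away side. Suppose that some weights violate the lemma. Then $(1-\gamma)\,\mathrm{home}_\theta(\text{not held})<1-2\gamma$ for every $\theta$, and hence

$$\mathrm{home}_\theta(\text{held})>\gamma\qquad\text{for every }\theta.\tag{10}$$

**Claim 2.4.** *Every internal node satisfies $\sum_zw_{\theta z}\ge2w_\theta$.*

*Proof of the claim.* Put $u_z=\Gamma w_{\theta z}/(\gamma w_\theta)$. A held string of length $h$ in $\mathcal X_\theta$ is a prefix of some $z$ with $2^{-h}\le u_z$. The average of $\mathrm{home}_{\theta z}$ over $z$ equals $\mathrm{away}_\theta$. Averaging (10) therefore gives

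$$\gamma<\mathrm{away}_\theta(\text{held})\le\frac1\ell\sum_z\ \sum_{h:\,2^{-h}\le u_z}2^{-h}\le\frac2\ell\sum_zu_z.$$

Thus $\sum_zw_{\theta z}\ge\gamma^2\ell w_\theta/(2\Gamma)\ge2w_\theta$. ∎

**Claim 2.5.** *The total weight $s$ of the leaves satisfies $s\le\Gamma Hw_{\rm root}/\gamma^2$.*

*Proof of the claim.* For uniform $x\in\mathcal X_*$, the events $\{w_\lambda N/x_\lambda\ge\gamma s\}$ are independent. Their probabilities are

$$\pi_\lambda=\min\Big(1,\ \frac1N\Big\lfloor\frac{Nw_\lambda}{\gamma s}\Big\rfloor\Big).$$

Either some $\pi_\lambda$ equals $1$, or $\sum_\lambda\pi_\lambda\ge1/\gamma-1$. The probability that none of the events occurs is thus at most $e^{1-1/\gamma}\le\gamma$. By (10) for the root, one of them occurs at a held point. There,

$$\Gamma w_{\rm root}\ge\frac{\gamma w_\lambda N}{Hx_\lambda}\ge\frac{\gamma^2s}{H}.\qquad∎$$

Claim 2.4 gives $s\ge2^Tw_{\rm root}$. Since $H\le1+\ln N\le2\ell T$, Claim 2.5 implies

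$$2^T\le\Gamma H/\gamma^2\le\ell^2T/2.$$

But $2^{T/2}\ge\ell^2$ by the choice of $T$, and $2^{T/2}\ge T$ because $T\ge16$. This is a contradiction. $\square$

### A.4 Proof of Theorem 2(b)

Apply Lemma 2 with $\gamma=\eta/2$ and $\Gamma=c_\eta\log n/\log\log n$, where $c_\eta>0$ is small enough that $|\Theta|\le n$. Append to the observation an independent bit that names the true side with probability $\Gamma/(\Gamma+1)$.

Following this bit gives all errors equal to $1/(\Gamma+1)$. The bit changes the ratio of the two weighted maxima by a factor of at most $\Gamma$. For any weights, the WLR strategy therefore decides incorrectly on the event supplied by Lemma 2, which has probability at least $1-\eta$. $\square$

### A.5 Proof of Theorem 3

**(a)** Run a strategy with errors at most $1/3$ on $r$ independent batches of size $k^*$, with $r$ odd, and take a majority vote. By Hoeffding's inequality, all errors are at most $e^{-r/18}$. Theorem 2(a), applied to the product densities, gives a WLR strategy with errors at most $K_ne^{-r/18}$. This is at most $1/3$ for some $r=O(\log\log n)$.

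**(b) and (c)** For each $k\ge1$, take the distributions $f_\theta$ of Lemma 2 with $\gamma=1/25$ and $\Gamma=2^k$. Define a problem $\mathcal P_k$ in which one observation is a pair $(\xi,y)$ of independent variables. The bit $\xi$ names the true side with probability $2/3$. The variable $y$ is drawn from $f_\theta$ with probability $1/k$, and is otherwise a blank symbol. Following $\xi$ gives errors equal to $1/3$ from one observation.

Among $k$ observations, exactly one has a non-blank $y$ with probability $(1-1/k)^{k-1}\ge1/e$. On this event, the likelihood of $\theta$ is the product of $f_\theta(y)$, a factor common to all $\theta$, and a factor determined by the bits and the side of $\theta$. The last factors for the two sides have ratio at most $2^k=\Gamma$. By Lemma 2, every WLR strategy on $k$ observations has an error of at least

$$(1-2\gamma)/e=0.92/e>1/3.$$

Now take the union of $\mathcal P_1,\dots,\mathcal P_m$, on disjoint sample spaces. One observation still suffices for error $1/3$. On samples from $\mathcal P_k$, all distributions of the other components have likelihood zero. Hence every WLR strategy on $k\le m$ observations fails on the component $\mathcal P_k$, and $k^{\rm WLR}>m$.

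The union has $\exp(O(m2^m))$ distributions, so $m$ can be taken of order $\log\log n$. This proves (b). The union over all $k\ge1$ proves (c). $\square$
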